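# The throughput of two-zone parallel disks under random duplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random instances of a generalized assignment problem that describes the retrieval of duplicated data blocks from parallel disks. There are $m$ machines of capacity 2 and $cm$ jobs of unit weight. Each job may go to two randomly chosen machines. On each of them it independently needs one unit of capacity with probability $q$, and two units otherwise. In the worst case, maximizing the number of assigned jobs is APX-hard.

Let $q\le q_0=0.5969\ldots$, which includes the value $q=\frac12$ of the application. We determine the limit of the optimum per machine for every constant load $c$. We also give an $O(m\log m)$ algorithm that, for every constant load other than $c^*=1/(2-2q^2)$, finds an exactly optimal assignment with high probability. It combines a persistency rule with branching on a single job. For $q\le 1/\sqrt2$ we show that $c^*$ is the threshold for assigning all jobs. The constant $q_0$ cannot be increased: for $q_0<q\le1/\sqrt2$ the formula for the optimum fails at loads just above $c^*$.

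**Key words:** parallel disks, generalized assignment problem, random duplication, persistency, threshold, average-case analysis

## 1 Introduction

The problem of this paper involves $n$ jobs and $m$ machines, each machine having capacity 2. Every job has two *copies*, called each other's *twin*. A copy $e$ is located on a machine $i(e)$ and has a resource requirement $a_e\in\{1,2\}$. It is *small* if $a_e=1$ and *large* if $a_e=2$. A job is assigned by selecting one of its copies, and we want to assign as many jobs as the capacities allow. We call this problem R. With $x_e=1$ indicating that copy $e$ is selected, it reads:

(M) Maximize $\sum_e x_e$ subject to

$$x_e+x_{e'}\le 1\qquad\text{for all twins } e,e', \tag{1}$$

$$\sum_{e:\,i(e)=i}a_ex_e\le 2\qquad\text{for all machines } i, \tag{2}$$

$$x_e\in\{0,1\}\qquad\text{for all copies } e. \tag{3}$$

The optimal value is denoted by OPT. Problem R is the case of the Generalized Assignment Problem (GAP) that led Aerts, Korst and Spieksma [2] to study resource requirements 1 and 2.

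In the application, the locations of the copies can be chosen by the system, and a standard policy is to choose them at random. We therefore fix a *load* $c>0$ and a number $q\in[0,1)$, and put $n=\lfloor cm\rfloor$. In a *random instance*, each of the $2n$ copies is located on a uniformly random machine and is small with probability $q$. All these choices are independent. An event holds *with high probability* (whp) if its probability tends to 1 as $m\to\infty$. Twins may share a machine. The probability that none do tends to $e^{-c}>0$, so all whp statements remain true when twins are placed on distinct machines.

Throughout, $\lambda=2c$ and

$$g(t)=2-e^{-t}-(1+qt)e^{-qt},\qquad \Psi(t)=g(t)+\frac{(\lambda-t)^2}{2\lambda},\qquad T(c,q)=\min_{t\ge0}\Psi(t).$$

Further, $c^*=1/(2-2q^2)$, and $q_0=0.5969\ldots$ is the root of $2q^2-q^3=\frac12$ in $[0,1]$.

### 1.1 Related literature and our results

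Problem R is APX-hard, even if twins have equal requirements; see Aerts et al. [3] and [2]. In [2] a $\frac23$-approximation is derived, together with half-integrality and a weak persistency property for the case of equal requirements. Ratio $\frac34$ follows from the algorithm of Buchbinder et al. [6] for submodular Max-SAT, by letting each machine choose between its small and its large copies. These results concern the worst case.

Random duplication on parallel disks was analyzed by Sanders, Egner and Korst [18]. For jobs with unit requirements, the exact load thresholds are due to Cain, Sanders and Wormald [7] and to Fernholz and Ramachandran [8]. They were extended to more copies by Gao and Wormald [11] and by Fountoulakis, Khosla and Panagiotou [9]. Leconte, Lelarge and Massoulié [15] treat a general class of capacitated allocations. Each of these is a flow problem, and so is solvable in polynomial time on every instance. We know of no exact threshold or limit for the NP-hard problem R.

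In Sections 3 and 4 we prove our main result, Theorem 13. It states that for $q\le q_0$:

- $\mathrm{OPT}/m$ converges in probability to $T(c,q)$, for every $c>0$;
- an $O(m\log m)$ algorithm finds an optimal assignment whp, for every $c\ne c^*$.

The algorithm may report failure, but it never returns a suboptimal assignment. In Section 5 we show that $c^*$ is the threshold for assigning all jobs when $q\le1/\sqrt2$. We also show that for $q_0<q\le1/\sqrt2$ the first statement above is false at some loads.

The closest earlier algorithm is the leaf removal of Karp and Sipser [13]. It solves the independent set problem on random graphs, but only up to average degree $e$. A notable feature of R is that no upper limit on the load is needed. The threshold $c^*$ is governed by conflicts between pairs of copies, as in the work of Achlioptas et al. [1] on random $(2+p)$-SAT.

Several of our tools are known. The persistency rule is an instance of fixing a variable by the sign of its derivative; see Boros and Hammer [5]. The random labels of Section 4.2 are the device of Janson and Luczak [12] and Kim [14]. Section 5 uses the interpolation method of Franz and Leone [10] and Panchenko and Talagrand [17]; see also Bayati, Gamarnik and Tetali [4]. The half weights used there correspond to the fractional fields of Monasson and Zecchina [16].

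## 2 The application

The following model is described in [2]. A server stores blocks of equal size on $m$ disks and serves requests in cycles. The storage space of each disk is divided into an inner and an outer half, and the outer half can be read about twice as fast. In one cycle a disk therefore delivers one inner block or up to two outer blocks.

Suppose that every block is stored at two random positions, and that a cycle has requests for $n$ distinct blocks, chosen without knowledge of these positions. Serving as many requests as possible is then a random instance of R with $q=\frac12$. A server that reads only one block per disk and cycle corresponds to $q=0$.

Theorem 13 gives the number of blocks read per disk and cycle, in the limit of many disks:

| requests per disk $c$ | 1 | 2 | 3 |
|---|---|---|---|
| zones ignored, $T(c,0)$ | 0.84 | 0.98 | 1.00 |
| zones exploited, $T(c,\frac12)$ | 0.97 | 1.51 | 1.78 |

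By Corollary 15, exploiting the zones raises the threshold for serving every request from $\frac12$ to $\frac23$.

## 3 An exact algorithm based on persistency

The results of this section hold for every instance of R.

### 3.1 A formulation of R and a persistency rule

For a set $S$ of copies on one machine, let $V(S)$ be the largest number of them that fit together. Thus $V(S)=0$ if $S$ is empty, $V(S)=2$ if $S$ contains at least two small copies, and $V(S)=1$ otherwise. For $e\notin S$ put

$$\Delta_e(S)=V(S\cup\{e\})-V(S)\in\{0,1\}.$$

We use the following terms.

- In a *state*, every copy is *open*, *kept* or *discarded*. A job either has two open copies, and is then called open, or has one kept and one discarded copy. Initially all jobs are open.
- A *completion* of a state keeps one copy of every open job and discards the other. Its value is $\sum_iV(S_i)$, where $S_i$ is the set of all kept copies on machine $i$.
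- The *open graph* is the multigraph with the machines as vertices and the open jobs as edges.

The best completion of the initial state has value OPT.

**Definition:** Let $e$ be an open copy. Let $K$ be the set of kept copies on its machine and $O$ the set of other open copies there. We call $e$ *useful* if $\Delta_e(S)=1$ for all $S$ with $K\subseteq S\subseteq K\cup O$, and *useless* if $\Delta_e(S)=0$ for all such $S$. In both cases $e$ is *determined*.

A useful or useless copy remains so for as long as it is open. If a machine has only one open copy, that copy is determined.

**Lemma 1** *Keeping a useful copy and discarding its twin does not change the value of the best completion. Neither does discarding a useless copy and keeping its twin.*

**Proof:** Suppose that a completion keeps the twin of a useful copy $e$. Removing the twin loses at most 1, and adding $e$ then gains 1. Suppose that a completion keeps a useless copy. Removing it loses nothing, and adding its twin cannot decrease the value. □

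One application of Lemma 1 is a *step*. The determined copy is the *sender* of the step and its twin is the *receiver*. The step is called useful or useless after its sender. The next lemma says that senders have no influence on the other copies of their machine.

**Lemma 2** *Consider a machine after any number of steps. Let $K^\circ$ be the set of its kept receivers, $X$ the set of its senders, $X_1\subseteq X$ the set of its useful senders, and $O$ the set of its open copies. Then*

$$V(S)=V(S\setminus X)+|S\cap X_1|\qquad\text{whenever } K^\circ\subseteq S\subseteq K^\circ\cup X\cup O. \tag{4}$$

**Proof:** We use induction, treating the sender of a step before its receiver. Initially $X$ is empty. Let $e$ be a new sender, and let $K^\circ\subseteq S\subseteq K^\circ\cup (O\setminus\{e\})$. By (4), $\Delta_e(S)=\Delta_e(S\cup X_1)$. The kept copies form the set $K^\circ\cup X_1$, so this number is 1 if $e$ is useful and 0 if $e$ is useless. Hence (4) remains true when $e$ moves from $O$ to $X$. A new receiver only restricts the family of sets $S$ in (4). □

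### 3.2 The algorithm

A *useless phase* performs useless steps until no useless copy is left. A *useful phase* is defined likewise. Procedure REDUCE alternates the two kinds of phases, starting with a useless one, until no open copy is determined. At that point the open graph has no vertex of degree 1.

The state that REDUCE produces from the initial state is the *core*. It is reached in a single useful phase. Indeed, as long as there are no kept receivers, (4) gives $\Delta_e(X_1)=1$ for every open copy $e$, so no copy is useless.

Call a state *cyclic* if all degrees in its open graph are 0 or 2. Such a state can be completed optimally, one cycle at a time. We try both copies of one job of the cycle, let REDUCE close the remaining path, and take the better result.

**Algorithm A**

1. Compute the core. If it is cyclic, return an optimal completion.
2. Repeat the following $\lceil\ln m\rceil$ times. Choose an open job of the core uniformly at random. Form two *branches* from the core by keeping one or the other copy of this job, and apply REDUCE to each. If both results are cyclic, complete both optimally and return the better one.
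3. Report failure.

**Lemma 3** *Algorithm A runs in $O((n+m)\log m)$ time, and any solution that it returns is optimal.*

**Proof:** Optimality follows from Lemma 1, since every completion of the core belongs to one of the two branches. Whether a copy is useful or useless depends only on its requirement and on the numbers of small and large, kept and open copies on its machine. Maintain these four counters for each machine, and put each copy on a queue when it becomes determined. Then REDUCE takes linear time. □

For the analysis, we list the copies of each machine in random order and look up the twin of a copy only when that copy becomes a sender. The choice of the next sender thus uses no information on how the open copies are paired.

## 4 Random instances of R

We follow REDUCE by means of two parameters $r<s$. Section 4.1 contains the inequality that prevents the procedure from stalling once $r$ is positive. Section 4.2 relates the parameters to the state. Section 4.3 shows that one branching decision suffices to make $r$ positive.

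### 4.1 A single machine

A *random copy* is small with probability $q$. A *Poisson set of mean $t$* consists of a Poisson($t$) number of independent random copies. The expected value of $V$ on such a set is $g(t)$. Define

$$y(t)=\int_0^1e^{-ut}\,du-q^2e^{-qt},\qquad h(t)=q^2\int_q^1e^{-ut}\,du,$$

$$A(t)=(1-q^2)e^{-t}+q^3te^{-qt},\qquad B(t)=t\,h(t)=q^2(e^{-qt}-e^{-t}).$$

Differentiation gives $g'=1-ty$ and $g''=B-A$. Hence

$$\Psi'(t)=t\Big(\frac1\lambda-y(t)\Big),\qquad A+B=y+t\,(y'+2h). \tag{5}$$

Since $y(0)=1-q^2$, the condition $c>c^*$ is equivalent to $y(0)>1/\lambda$. For $0\le r\le s$ let

$$\varphi_0(r,s)=y(r)-h(r)\int_0^{s-r}e^{-qv}\,dv,\qquad \varphi_1(r,s)=y(s)+(s-r)h(s).$$

**Lemma 4** *In the following, all sets and copies are independent.*

(a) *If $K$ and $O$ are Poisson sets of means $r$ and $s-r$, then a further random open copy is useless with probability $r\varphi_0(r,s)$, and useful with probability $1-s\varphi_1(r,s)$.*

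(b) *If $K$ consists of one random copy and $O$ is a Poisson set of mean $s$, then a further random open copy is useless with probability $\varphi_0(0,s)$.*

(c) *If the kept copies form a Poisson set of mean $r$ and there are exactly two random open copies, then these are undetermined with probability $A(r)+B(r)$.*

**Proof:** Put $p=1-q$. For large $e$ we have $\Delta_e(S)=1$ exactly when $S$ is empty. For small $e$ we have $\Delta_e(S)=1$ exactly when $S$ is empty or contains precisely one small copy.

So a large copy is useless if and only if $K\ne\emptyset$. A small copy is useless if and only if $K$ has at least two small copies, or $K\neq\emptyset$ and $K\cup O$ has no small copy. In (a) this has probability

$$p(1-e^{-r})+q\big[1-(1+qr)e^{-qr}+e^{-qs}(1-e^{-pr})\big]=r\varphi_0(r,s).$$

In (b) it has probability $p+qpe^{-qs}=\varphi_0(0,s)$.

Any copy is useful if $K\cup O=\emptyset$. A small copy is also useful if $K=\emptyset$ and $O$ consists of one small copy, or if $K$ has exactly one small copy and $O$ has none. There are no other cases, so the probability in (a) is

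$$e^{-s}+q^2(s-r)e^{-s}+q^2re^{-qs}=1-s\varphi_1(r,s).$$

In (c), the open copies $e,f$ are undetermined if and only if $\Delta_e(K\cup\{f\})\ne\Delta_e(K)$. This condition is symmetric in $e$ and $f$. It holds when $K=\emptyset$ and $e,f$ are not both small. It also holds when both are small and $K$ is nonempty with at most one small copy. These are the only cases, and their probabilities add up to $A(r)+B(r)$. □

**Lemma 5** *If $q\le q_0$, then $-y'(t)>2h(t)$ for all $t>0$.*

**Proof:** Let $H(u)=u^3/6$ for $u\le q$, and $H(u)=u(u^2/6-q^2u+q^3)$ for $u\ge q$. Two integrations by parts give

$$\begin{aligned}-y'(t)-2h(t)&=\int_0^1ue^{-ut}\,du-q^3e^{-qt}-2q^2\int_q^1e^{-ut}\,du\\&=\Big(\frac12-2q^2+q^3\Big)e^{-t}+H(1)\,te^{-t}+t^2\int_0^1H(u)e^{-ut}\,du.\end{aligned}$$

The first term is nonnegative because $q\le q_0$. The quadratic factor of $H$ has discriminant $q^3(q-\frac23)$, and $q_0<\frac23$. So $H$ is positive on $(0,1]$. □

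Thus, for $q\le q_0$, the function $y$ decreases strictly from $1-q^2$ to 0. If $c\le c^*$, then (5) gives $T(c,q)=\Psi(0)=c$. If $c>c^*$, there is a unique $\mu>0$ with $y(\mu)=1/\lambda$, and (5) gives

$$T(c,q)=\Psi(\mu),\qquad \lambda\big(A(\mu)+B(\mu)\big)<1. \tag{6}$$

**Lemma 6** *If $q\le q_0$, then $\varphi_0(r,s)>\varphi_1(r,s)$ for all $0\le r<s$.*

**Proof:** With $d=s-r$, we have to show that

$$y(r)-y(s)>\int_q^1e^{-ur}\big[q^2de^{-ud}+q(1-e^{-qd})\big]\,du. \tag{7}$$

*Case 1: $q\le\frac12$.* The left side of (7) equals

$$\int_0^1e^{-ur}(1-e^{-ud})\,du-q^2e^{-qr}(1-e^{-qd}).$$

Since $1-e^{-ud}$ is concave in $u$, the integral over $[0,q]$ is at least $\frac q2e^{-qr}(1-e^{-qd})$. This is at least the subtracted term. For $u>q$, both $qde^{-ud}$ and $1-e^{-qd}$ are less than $1-e^{-ud}$. As $2q\le1$, the bracket in (7) is less than $1-e^{-ud}$, and (7) follows.

*Case 2: $\frac12<q\le q_0$.* By Lemma 5,

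$$y(r)-y(s)>2\int_r^sh(t)\,dt=q^2\int_q^1e^{-ur}\,\frac{2(1-e^{-ud})}{u}\,du.$$

The function $(1+z)e^{-z}$ decreases for $z\ge0$, and $u\le1\le2q$. Therefore

$$\begin{aligned}\frac{2(1-e^{-ud})}{u}-de^{-ud}&=\int_0^d(1+uv)e^{-uv}\,dv\ \ge\ \int_0^d(1+2qv)e^{-2qv}\,dv\\&=\frac{1-e^{-qd}}{q}+\frac{e^{-2qd}(e^{qd}-1-qd)}{q}\ \ge\ \frac{1-e^{-qd}}q .\end{aligned}$$

Together, the two displays give (7). □

We need one more observation. For $q\le1/\sqrt2$,

$$\varphi_1(0,s)=\int_0^1e^{-us}\,du-q^2e^{-s}\quad\text{decreases strictly from } 1-q^2 \text{ to } 0, \tag{8}$$

because for $s>0$ its derivative is less than $(q^2-\frac12)e^{-s}$.

### 4.2 The course of the reduction

A *run* consists of computing the core and then, if open jobs remain, following one *random branch*. In this branch a uniformly random open copy is discarded, its twin is kept, and REDUCE is applied. We count the branching decision as a useless step at the start of the second phase. Its sender is not determined, so Lemma 2 may fail for the machine of that sender. Whp no machine has more than $\ln m$ copies, so this one machine does not affect the estimates below.

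Given the lists of copies on the machines and their requirements, the pairing of copies into twins is uniformly random. We may generate it during the run, as follows. Give each copy an independent uniform *label* in $(0,\lambda]$. In each step, let the receiver be the open copy with the smallest label, the sender excluded. When the run ends, finish the pairing in the same way with arbitrary senders.

Let $\tau_k$ be the label of the $k$th receiver, with $\tau_0=0$, and let $\rho_k$ be the label of the $k$th sender. The *history* consists of the lists, the steps made so far, and the labels of their receivers. Given the history after $k$ steps, the labels of the open copies are independent and uniform on $(\tau_k,\lambda]$. So each receiver is uniformly distributed, as it should be, and the open copies are paired uniformly at random.

**Lemma 7** *Whp, uniformly over all axis-parallel rectangles $Q$, the number of $k$ with $(\tau_k,\rho_k)\in Q$ is*

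$$\frac m\lambda\,\mathrm{area}\big(Q\cap\{(a,b):0<a<b\le\lambda\}\big)+o(m).$$

*Moreover, whp $\max_k(\tau_k-\tau_{k-1})=o(1)$.*

**Proof:** The variables $\ln\frac{\lambda-\tau_{k-1}}{\lambda-\tau_k}$ are independent and exponential with means $1/(2n-2k+1)$. By Chebyshev's inequality, whp

$$(1-\tau_k/\lambda)^2=1-k/n+o(1)$$

for $k=\lfloor\theta n\rfloor$ and each fixed $\theta<1$. By monotonicity this holds uniformly in $k$. This proves the last assertion, and shows that the receivers' labels have asymptotic density $m(\lambda-a)/\lambda$ at $a$.

The labels of the senders play no further part in the run. Given all the $\tau_k$, the $\rho_k$ are thus independent and uniform on $(\tau_{k-1},\lambda]$. The law of large numbers now gives the claim for each fixed rectangle. Approximating by rectangles with corners on a fine grid gives uniformity. □

Consider the moment after step $k$, and put $\tau=\tau_k$. Let $I_0$ be the union of the intervals $(\tau_{j-1},\tau_j]$ over the useless steps $j\le k$, and let $I_1=(0,\tau]\setminus I_0$. We define

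$$r=|I_0|,\qquad \ell=\lambda-\tau,\qquad s=r+\ell,$$

so that $|I_1|=\lambda-s$.

**Lemma 8** *Fix an integer $k_0$. Whp the following hold throughout the first $k_0$ phases of a run, with a uniform error $o(m)$.*

(a) *The number of open copies is $m\ell^2/\lambda$.*

(b) *The numbers of useless and useful copies are $mQ_0$ and $mQ_1$, respectively, where*

$$Q_0=\ell r\Big(\varphi_0(r,s)-\frac1\lambda\Big),\qquad Q_1=\ell s\Big(\frac1\lambda-\varphi_1(r,s)\Big).$$

(c) *The number of ordered pairs of distinct undetermined open copies on a common machine is at most $m\ell^2(A(r)+B(r)+\ell)$.*

(d) *OPT lies between $m\big(\Psi(r)-\ell^2/(2\lambda)\big)$ and $m\Psi(r)$.*

**Proof:** By Lemma 7, there are $m\ell^2/(2\lambda)+o(m)$ indices $j$ with $\tau_j>\tau$. This is (a).

For the other parts, define the *shadow* of a machine by declaring a copy kept if its label is in $I_0$, discarded if its label is in $I_1$, and open otherwise. The shadow differs from the actual state only in the senders. Lemma 2 therefore has three consequences.

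- An open copy is useful, or useless, in the actual state exactly when it is so in the shadow.
- A sender with label above $\tau$ is useful in the shadow if its step was useful, and useless in the shadow otherwise.
- The value of $V$ on the actually kept copies equals its value on those kept in the shadow, plus the number of useful senders with label outside $I_0$.

Next, consider any function of the shadow of a machine that is $O(1+d^2)$, where $d$ is the number of copies on the machine. Suppose first that $I_0$ and $\tau$ are fixed in advance. By the usual law of large numbers for balls in bins, the average of the function over the machines converges in probability. The limit is its expectation when the kept and the open copies form independent Poisson sets of means $r$ and $\ell$.

This convergence is uniform over all $\tau$ and all $I_0$ consisting of at most $k_0$ intervals. To see this, round the end points to a grid of width $\varepsilon$. This affects only machines having a label in one of $O(k_0)$ grid cells. Whp the machines having a label in any one cell contribute $O(\varepsilon m)$. So the Poisson limit also applies to the random $I_0$ and $\tau$ of the run.

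Summing over the members of a Poisson set of mean $\ell$ amounts, in expectation, to adding one random copy and multiplying by $\ell$. For ordered pairs one adds two copies and multiplies by $\ell^2$. By Lemma 4(a), the shadows thus contain $m\ell r\varphi_0$ useless and $m\ell(1-s\varphi_1)$ useful copies, up to $o(m)$. By Lemma 7, the senders among these number $m\ell r/\lambda$ and $m\ell(\lambda-s)/\lambda$, respectively. Subtraction gives (b).

Part (c) follows from Lemma 4(c), since a third open copy is present with probability at most $\ell$.

Finally, by Lemma 7, the number of useful senders with label outside $I_0$ is

$$\frac m\lambda\Big(\frac{|I_1|^2}2+|I_1|\,\ell\Big)+o(m)=\frac{m\big((\lambda-r)^2-\ell^2\big)}{2\lambda}+o(m).$$

The copies kept in the shadows have total value $mg(r)+o(m)$. So the actually kept copies have total value $m\big(\Psi(r)-\ell^2/(2\lambda)\big)+o(m)$. A completion adds at most 1 for each open job. By Lemma 1, only the branching decision can have decreased the optimum, and it did so by at most 1. This proves (d). □

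Lemma 8 cannot see parts of the instance of size $o(m)$. To obtain an exact solution we need the following lemma as well.

**Lemma 9** *Fix $\varepsilon>0$ and $\nu<1$. Suppose that a history ends during a call of REDUCE, and that*

- *there are $N\ge\varepsilon m$ open copies,*
- *there are at most $\nu N$ pairs as in Lemma 8(c), and*
- *no machine has more than $\ln m$ copies.*

*Then, given this history, the call ends in a cyclic state with probability $1-o(1)$.*

**Proof:** A *chain* of length $k$ is a sequence of $k$ distinct machines, each with an *entry* and an *exit*. These are two distinct open copies that are at present undetermined, and the exit of each machine is the twin of the entry of the next. Call a chain *closed* if its first entry and last exit belong to different jobs and both have their twins on machines of the chain.

For $k\le\lceil\ln^2m\rceil$, the expected number of chains is at most $(1+o(1))(\nu N)^k/N^{k-1}=O(N\nu^k)$. So whp there is no chain of length $\lceil\ln^2m\rceil$. A shorter chain is closed with probability $O((k\ln m)^2/N^2)$. The expected number of shorter closed chains is therefore $O(N^{-1}\ln^2m\sum_kk^2\nu^k)=o(1)$. Thus whp there is no closed chain.

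Suppose that the final state is not cyclic. Its open graph then has a component of minimum degree at least 2 that is not a cycle. All copies in this component are undetermined at the end, and hence also at present. Take a longest path in the component. Each end of it has a further open copy, whose twin lies on the path. If these two copies belong to different jobs, we have a closed chain.

Otherwise the path closes into a cycle. By the maximality of the path, this cycle contains all vertices of the component. The component has an edge outside the cycle. Traversing the cycle from an end of that edge again gives a closed chain. □

### 4.3 The main result

We first deal with loads up to $c^*$.

**Lemma 10** *Let $q\le1/\sqrt2$. If $c\le c^*$, then $\mathrm{OPT}/m\to c$ in probability. If $c<c^*$, then whp the core is cyclic and $\mathrm{OPT}=n$.*

**Proof:** In the first phase $r=0$ and $s=\ell$. By (8), $Q_1>0$ for all $s>0$. By Lemma 8(b), for each fixed $\delta>0$ the phase whp continues until $\ell\le\delta$. Lemma 8(d) gives the first claim.

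If $c<c^*$, choose $\delta$ with $\lambda(1-q^2+\delta)<1$. At the first moment with $\ell\le\delta$ we have $\ell=\delta+o(1)$. Since $A(0)+B(0)=1-q^2$, Lemma 8(a) and (c) show that Lemma 9 applies. So whp the core is cyclic.

Complete the core by giving each machine on a cycle one of its open copies. All senders were useful and there are no kept receivers. By (4), every job then contributes 1 to the value. □

Now let $c>c^*$. For open copies $f\neq e$ on a common machine of the core, say that $f$ *triggers* $e$ if keeping $f$ makes $e$ useless. Given a constant $D$, let $\xi(f)$ be the number of copies triggered by $f$ if its machine has at most $D$ copies. Otherwise let $\xi(f)=0$.

**Lemma 11** *Let $q\le q_0$ and $c>c^*$. There are positive constants $s_0$, $\eta$ and $D$ such that whp the core has $ms_0^2/\lambda+o(m)$ open copies, and the average of $\xi$ over them is at least $1+2\eta$.*

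**Proof:** By (8), there is a unique $s_0>0$ with $\varphi_1(0,s_0)=1/\lambda$. By Lemma 4(a), $s_0\varphi_1(0,s_0)<1$, so $s_0<\lambda$. For $r=0$, the quantity $Q_1$ is positive if $s>s_0$ and negative if $0<s<s_0$.

During the first phase $s$ decreases from $\lambda$ in steps of size $o(1)$. The number of useful copies is never negative, and it is zero at the end. By Lemma 8(b), the phase therefore ends at $s=s_0+o(1)$. Lemma 8(a) gives the size of the core.

We count the pairs in which $f$ triggers $e$ in the shadows. By Lemma 2, neither copy of such a pair is a sender, and for open copies the shadow and the actual state give the same answer. By Lemma 4(b), there are $ms_0^2\varphi_0(0,s_0)+o(m)$ such pairs. Their number per open copy thus tends to

$$\lambda\varphi_0(0,s_0)>\lambda\varphi_1(0,s_0)=1,$$

where the inequality is Lemma 6. The machines with more than $D$ copies account for an arbitrarily small part of this when $D$ is large. □

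Call a branch *$L$-long* if its first useless phase makes at least $L$ steps after the branching decision.

**Lemma 12** *Let $q\le q_0$ and $c>c^*$. There are constants $C,\kappa>0$ such that the following holds for all fixed $L$ and $\alpha>0$. With probability at least $1-Ce^{-\kappa L}-o(1)$, if the random branch is $L$-long, then it ends in a cyclic state and $|\mathrm{OPT}/m-T(c,q)|\le\alpha$.*

**Proof:** We follow the branch through three stages.

*Stage 1: an $L$-long phase is likely to have linear length.* Condition on a core as in Lemma 11. Assume also that the squares of the numbers of copies per machine sum to $O(m)$, which holds whp. Call a machine *touched* once one of its copies has been kept or discarded in the branch. Every useless copy is on a touched machine.

During the first $\varepsilon m$ steps, at most $\varepsilon m+2$ machines are touched. By the Cauchy–Schwarz inequality they hold $O(\sqrt\varepsilon\,m)$ copies.

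For a step with receiver $f$, let $\zeta=\xi(f)-1$ if the machine of $f$ was untouched, and $\zeta=-2$ otherwise. The step changes the number of useless copies by at least $\zeta$. The receiver is uniform among the open copies other than the sender. So, for a sufficiently small constant $\varepsilon<s_0^2/(4\lambda)$, the conditional mean of $\zeta$ is at least $\eta$. Also $-2\le\zeta\le D$.

By Azuma's inequality there is a $\kappa>0$ such that the phase ends after exactly $k\le\varepsilon m$ steps with probability at most $e^{-\kappa k}$. Summing over $k\ge L$ gives the term $Ce^{-\kappa L}$. We may now assume that the phase makes at least $\varepsilon m$ steps. After these, $r\ge\varepsilon/2$ by Lemma 7.

*Stage 2: the reduction does not stall.* Fix a small $\delta\in(0,s_0/2)$. On the compact set

$$\{(r,s):\ r\ge\varepsilon/2,\ \ r+\delta\le s\le\lambda\}$$

we have $\max(Q_0,Q_1)>0$. Otherwise $\varphi_0\le1/\lambda\le\varphi_1$ at some point, contrary to Lemma 6. By continuity, $\max(Q_0,Q_1)\ge2\gamma$ on this set for some $\gamma>0$.

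Apply Lemma 8 with $k_0=\lceil2c/\gamma\rceil+3$. Suppose that one of the phases $2,\dots,k_0$ ends with $\ell>\delta$. Then at least $\gamma m$ determined copies remain, all of the kind treated in the next phase. That phase makes at least $\gamma m/2$ steps. There are at most $cm$ steps in total, so $\ell$ drops to $\delta$ within the first $k_0$ phases.

*Stage 3: only cycles remain.* Consider the first moment with $\ell\le\delta$, at which $\ell=\delta+o(1)$. By Lemma 8(b), both $Q_0$ and $Q_1$ are at least $-o(1)$. Hence

$$y(r)\ge\varphi_0(r,s)\ge\frac1\lambda-o(1),\qquad y(s)\le\varphi_1(r,s)\le\frac1\lambda+o(1).$$

As $y$ is strictly decreasing, $r\le\mu+o(1)$ and $s\ge\mu-o(1)$. So $|r-\mu|\le\delta+o(1)$.

If $\delta$ is small enough, then (6) and Lemma 8(d) give $|\mathrm{OPT}/m-T(c,q)|\le\alpha$. Moreover, by (6), $\lambda(A(r)+B(r)+\ell)$ is then at most a constant less than 1. By Lemma 8(a) and (c), Lemma 9 applies, and the branch ends in a cyclic state with probability $1-o(1)$. □

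**Theorem 13** *Consider random instances of R with fixed $q\le q_0$ and $c>0$. Then $\mathrm{OPT}/m\to T(c,q)$ in probability. If $c\ne c^*$, then whp Algorithm A returns an optimal assignment, in $O(m\log m)$ time.*

**Proof:** For $c\le c^*$ this follows from Lemmas 3 and 10. Let $c>c^*$, and fix integers $J$ and $L$. We show that one of the first $J$ jobs chosen in Step 2 is likely to have two $L$-long branches.

Condition on the history that produced the core, and assume that the core is as in Lemma 11. Define the *children* of an open copy $f$ to be the twins of the $\xi(f)$ copies counted in the definition of $\xi$. Reveal $L$ generations of descendants of the $2J$ copies of the chosen jobs.

This inspects a bounded number of pairs in a uniform pairing of $\Theta(m)$ copies. Up to an event of probability $o(1)$, we thus obtain $2J$ independent branching processes. Their offspring numbers are at most $D$ and have mean at least $1+2\eta$. So each process survives with probability at least some $\sigma>0$ that depends only on $\eta$ and $D$. With probability at least $1-(1-\sigma^2)^J-o(1)$, both copies of some chosen job have descendants in generation $L$.

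In the graph of all jobs, the expected number of jobs with a cycle within distance $L+1$ is $O(1)$. So whp these neighborhoods of the $J$ chosen jobs are trees.

Let $f_0$ be a copy of such a job, with a line of descendants $f_1,\dots,f_L$. Here $f_k$ triggers a copy $e_k$ whose twin is $f_{k+1}$. Consider the branch that keeps $f_0$, and suppose that its first phase makes fewer than $L$ steps. Only touched machines have senders, so all these steps lie within the tree and are directed away from the chosen job. Hence no $e_k$ becomes a receiver. But $e_0$ is useless, so it becomes a sender and $f_1$ is kept. The same then holds for $e_1,\dots,e_{L-1}$. This takes $L$ steps, a contradiction. So the branch is $L$-long.

Each of the two branches of a chosen job, taken in random order, is distributed as the random branch of Lemma 12. Hence, with probability at least

$$1-(1-\sigma^2)^J-2JCe^{-\kappa L}-o(1),$$

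both branches of some chosen job end in cyclic states and $|\mathrm{OPT}/m-T(c,q)|\le\alpha$. Let first $m$, then $L$, and then $J$ tend to infinity. As $\alpha>0$ is arbitrary, the theorem follows from Lemma 3. □

## 5 Larger values of q: the threshold and tightness

We now derive an upper bound that holds for every $q$. It shows that the restriction on $q$ in Theorem 13 comes from the problem itself.

**Lemma 14** *For all fixed $q$, $c$ and $0\le d\le t$, whp*

$$\frac{\mathrm{OPT}}m\le\frac{\Psi(t-d)+\Psi(t+d)}2-d^2e^{-2d}B(t-d)+o(1).$$

*In particular, whp $\mathrm{OPT}/m\le T(c,q)+o(1)$.*

**Proof:** For $\theta\in[0,1]$, consider a weighted instance with independent Poisson numbers of jobs of three kinds:

- jobs with two copies and weight 1, with mean number $\theta\lambda m/2$;
- jobs with one copy and weight 1, with mean number $(1-\theta)(t-d)m$;
- jobs with one copy and weight $\frac12$, with mean number $2(1-\theta)dm$.

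All copies are random and are located on random machines. Let $mU(\theta)$ be the expected weight left unassigned by an optimal solution.

For a new copy $e$, let $\beta_e$ be the decrease in the optimal weight when the capacity of $i(e)$ is reduced by $a_e$. Adding a job of weight $w$ increases the unassigned weight by the minimum of $w$ and the numbers $\beta_e$ of its copies.

For a given instance, let $F(z)$ be the probability that a random new copy has $\beta_e>z$. Put $t(z)=t+d$ for $z<\frac12$, and $t(z)=t-d$ otherwise. The derivative of an expectation with respect to a Poisson mean is the expected effect of one more job. Therefore

$$U'(\theta)=\mathbb E\int_0^1\Big(\frac\lambda2F(z)^2-t(z)F(z)\Big)dz\ \ge\ -\int_0^1\frac{t(z)^2}{2\lambda}\,dz=-\frac{t^2+d^2}{2\lambda}.$$

At $\theta=0$ the machines are independent, and $U(0)=t-G$, where $G$ is the expected optimal weight on one machine. So at $\theta=1$ the expected optimum per machine is

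$$\frac\lambda2-U(1)\le G+\frac{(\lambda-t)^2+d^2}{2\lambda}. \tag{9}$$

To bound $G$, let $S$ be the set of copies of weight 1 on a machine, and $S'$ the set of all its copies. These are Poisson sets of means $t-d$ and $t+d$. The optimal weight is at most $\frac12(V(S)+V(S'))$.

This bound equals $\frac32$, while the optimal weight is 1, when $S$ is nonempty without small copies and $S'\setminus S$ consists of two small copies. That event has probability $2d^2e^{-2d}B(t-d)$. Thus

$$G\le\tfrac12\big(g(t-d)+g(t+d)\big)-d^2e^{-2d}B(t-d).$$

With (9), this gives the stated bound for the expected optimum.

Adding, removing or redrawing one job changes OPT by at most 1. So replacing the Poisson number of jobs by $n$ changes the expectation by $O(\sqrt m)$. By Azuma's inequality, OPT is whp within $o(m)$ of its expectation. The last assertion is the case $d=0$. □

**Corollary 15** *Let $q\le1/\sqrt2$. If $c<c^*$, then whp all jobs can be assigned. If $c>c^*$, then whp every assignment leaves $\Omega(m)$ jobs unassigned.*

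**Proof:** The first part is in Lemma 10. If $c>c^*$, then $\Psi'(t)<0$ for small $t>0$ by (5). So $T(c,q)<\Psi(0)=c$, and Lemma 14 applies. □

**Theorem 16** *Let $q_0<q\le1/\sqrt2$. For every $c>c^*$ sufficiently close to $c^*$, there is an $\varepsilon>0$ such that whp $\mathrm{OPT}/m\le T(c,q)-\varepsilon$.*

**Proof:** Let $\mu$ minimize $\Psi$. Since $c>c^*$, we have $\mu>0$, and so $y(\mu)=1/\lambda$. By (8), $y(t)\le\varphi_1(0,t)$, and the right side decreases strictly from $1-q^2$. Hence $\mu\to0$ as $c$ decreases to $c^*$.

Since $q>q_0$,

$$y'(0)+2h(0)=2q^2-q^3-\tfrac12>0.$$

So (5) gives $A(\mu)+B(\mu)>y(\mu)=1/\lambda$ when $c$ is close enough to $c^*$.

Now take $t=\mu$ in Lemma 14. As $\Psi''=B-A+1/\lambda$, the bound equals

$$\Psi(\mu)-\frac{d^2}2\Big(A(\mu)+B(\mu)-\frac1\lambda\Big)+O(d^3).$$

For small $d>0$ this is less than $T(c,q)$. □

## 6 Conclusion

We considered the retrieval problem with unit weights, machines of capacity 2, and two independently placed copies per job. If a copy is small with probability at most $q_0$, the optimum per machine converges to an explicit function at every constant load. At every such load except $c^*$, an optimal assignment can whp be found in $O(m\log m)$ time. This covers disks with two zones of equal storage capacity. Just beyond $q_0$, the formula ceases to hold at some loads.

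Three questions remain. We have not shown that Algorithm A succeeds at the load $c^*$ itself. We have not determined the optimum in the range of Theorem 16. Finally, Lemmas 1 and 2 hold for arbitrary capacities, but the analysis of Section 4 is specific to capacity 2 and to two copies per job.

## References

[1] Achlioptas, D., L.M. Kirousis, E. Kranakis, and D. Krizanc (2001), Rigorous results for random (2+p)-SAT, *Theoretical Computer Science* 265, 109–129.

[2] Aerts, J., J. Korst, and F. Spieksma (2003), Approximation of a retrieval problem for parallel disks, *Proceedings of CIAC 2003*, Springer, 178–188. We refer to the extended version, which treats the generalized assignment problem with resource requirements 1 and 2.

[3] Aerts, J., J. Korst, F. Spieksma, W. Verhaegh, and G. Woeginger (2003), Random redundant storage in disk arrays: complexity of retrieval problems, *IEEE Transactions on Computers* 52, 1210–1214.

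[4] Bayati, M., D. Gamarnik, and P. Tetali (2013), Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, *Annals of Probability* 41, 4080–4115.

[5] Boros, E., and P.L. Hammer (2002), Pseudo-Boolean optimization, *Discrete Applied Mathematics* 123, 155–225.

[6] Buchbinder, N., M. Feldman, J. Naor, and R. Schwartz (2015), A tight linear time (1/2)-approximation for unconstrained submodular maximization, *SIAM Journal on Computing* 44, 1384–1402.

[7] Cain, J.A., P. Sanders, and N. Wormald (2007), The random graph threshold for k-orientability and a fast algorithm for optimal multiple-choice allocation, *Proceedings of SODA 2007*, 469–476.

[8] Fernholz, D., and V. Ramachandran (2007), The k-orientability thresholds for $G_{n,p}$, *Proceedings of SODA 2007*, 459–468.

[9] Fountoulakis, N., M. Khosla, and K. Panagiotou (2013), The multiple-orientability thresholds for random hypergraphs, arXiv:1309.6772.

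[10] Franz, S., and M. Leone (2003), Replica bounds for optimization problems and diluted spin systems, *Journal of Statistical Physics* 111, 535–564.

[11] Gao, P., and N. Wormald (2010), Orientability thresholds for random hypergraphs, arXiv:1009.5489.

[12] Janson, S., and M.J. Luczak (2007), A simple solution to the k-core problem, *Random Structures and Algorithms* 30, 50–62.

[13] Karp, R.M., and M. Sipser (1981), Maximum matchings in sparse random graphs, *Proceedings of FOCS 1981*, 364–375.

[14] Kim, J.H. (2006), Poisson cloning model for random graphs, *Proceedings of the International Congress of Mathematicians*, Madrid, Vol. III.

[15] Leconte, M., M. Lelarge, and L. Massoulié (2012), Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing, arXiv:1207.1659.

[16] Monasson, R., and R. Zecchina (1997), Statistical mechanics of the random K-satisfiability model, *Physical Review E* 56, 1357–1370.

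[17] Panchenko, D., and M. Talagrand (2004), Bounds for diluted mean-fields spin glass models, *Probability Theory and Related Fields* 130, 319–336.

[18] Sanders, P., S. Egner, and J. Korst (2003), Fast concurrent access to parallel disks, *Algorithmica* 35, 21–55.
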